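# Universal Linear Prediction at Long Leads: Upper and Lower Bounds With the Constant 4/π²

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence of length $n$, bounded by $A$, is to be predicted $h$ steps ahead under square-error loss. The competitor is the best order-$p$ linear predictor in a fixed ball, chosen in hindsight. For $h=1$, prediction and general linear regression have the same min–max regret to first order. We show that they differ at long leads. Let $\Lambda=\ln(n/(ph))$. If $p\to\infty$, $h/p\to\infty$, and $\ln\ln p\ll\Lambda\ll p$, the min–max regret of prediction is $(4/\pi^2+o(1))A^2ph\Lambda$, while that of regression with the same delay is $(1+o(1))A^2ph\Lambda$. The upper bound for prediction is nonconstructive. We also show that order and lead, which multiply for individual sequences, only add for Gaussian sources. For fixed $p$ and $h$, one predictor has regret at most $(p+2h-2+o(1))\sigma_h^2\ln n$, almost surely, on every zero-mean, purely nondeterministic, stationary Gaussian process, where $\sigma_h^2$ is the minimum $h$-step mean-squared error.**

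***Index Terms*—Delayed feedback, min–max regret, multistep prediction, subband decomposition, universal algorithms.**

## I. Introduction

Let $x^n=\{x[t]\}_{t=1}^n$ be an arbitrary real sequence with $|x[t]|\le A$, and put $x[t]=0$ for $t\le0$. A sequential predictor with lead $h$ forms $\hat x_a[t]$ from $x[1],\dots,x[t-h]$. It competes with the linear predictors $w^Tu_t$, where

$$u_t=[x[t-h],\dots,x[t-h-p+1]]^T .$$

For a fixed radius $B\ge1$, we study the min–max regret

$$\mathcal R_n=\inf_a\sup_{x^n}\Big\{\sum_{t=1}^n(x[t]-\hat x_a[t])^2-\min_{\|w\|\le B}\sum_{t=1}^n(x[t]-w^Tu_t)^2\Big\},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. In the corresponding regression problem, $u_t$ is an arbitrary vector in $[-A,A]^p$, revealed just before $x[t]$ is predicted, and the labels arrive with the same delay. We denote its min–max regret by $\mathcal R_n^{\rm reg}$.

For $h=1$, three problems have the same answer. The regret of regression grows as $A^2p\ln n$ [2]–[4]. Singer, Kozat, and Feder [1] stressed that prediction constrains the data much more than regression does, since every label later becomes a regressor, but they arrived at the same rate. Gaussian autoregressions also have this rate, with the innovation variance in place of $A^2$ [5]. This leaves open whether the constraint is ever worth anything to first order, and whether individual sequences are harder than Gaussian sources.

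We show that the three problems separate at long leads. Write $\Lambda=\ln(n/(ph))$. If

$$p\to\infty,\qquad h/p\to\infty,\qquad \Lambda/\ln\ln p\to\infty,\qquad \Lambda/p\to0,$$

then Theorems 1–3 give

$$\mathcal R_n=\Big(\frac4{\pi^2}+o(1)\Big)A^2ph\Lambda,\qquad \mathcal R_n^{\rm reg}=(1+o(1))A^2ph\Lambda .\tag{2}$$

The lengths covered run from slightly more than $ph$ to $ph\,e^{o(p)}$. The upper bound does not need $h/p\to\infty$, and the lower bound does not need $\Lambda/p\to0$, but we determine the constant only where both apply. We then fix $p$ and $h$ and let $n\to\infty$. On purely nondeterministic stationary Gaussian sources, Theorem 4 replaces the product $ph$ by the sum $p+2h-2$.

The closest work on individual sequences is that of Weinberger and Ordentlich [6], who handle a delay by interleaving $h$ copies of an undelayed algorithm; see also [7]. Applied to [2], [3], this gives $A^2ph\Lambda$ to first order, which is the best earlier bound on (1) that we know. Vanli and Kozat [8] also treat multistep linear predictors through the regression bound. By (2), no argument that holds for general regressors can find the right constant. For autoregressive sources, Ing [9] showed that the accumulated excess error of multistep least squares is $\ln n$ times a trace that depends on the source. We evaluate that trace in closed form and bound it independently of the spectrum.

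Several of our tools have precedents. The dual form of the regret is used as in [10], and splitting an adaptive filter into subbands is classical [11]. An adversary that centers its data on a running estimate appears in [12]. Lemma 1 is a finite version of a Rokhlin tower for multiplication maps; compare [13]. Rational orthonormal bases were used to compute estimation variances in [14].

Throughout, $O(\epsilon)$ hides only absolute constants. By scaling, we take $A=1$ in all proofs.

## II. Upper Bound

We first record the block form of recursive least squares. Let $V_k$ be matrices with a common number of columns and $y_k$ vectors, real or complex. For $\delta>0$, let $w_k$ minimize $\sum_{j\le k}\|y_j-V_jw\|^2+\delta\|w\|^2$, and put

$$R_k=\delta I+\sum_{j\le k}V_j^*V_j,\qquad H_k=V_kR_k^{-1}V_k^*,\qquad r_k=y_k-V_kw_{k-1}.$$

Then $0\preceq H_k\preceq I$, and completing the square gives

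$$w_k=w_{k-1}+R_k^{-1}V_k^*r_k,\tag{3}$$

$$\min_w\Big\{\sum_{k\le K}\|y_k-V_kw\|^2+\delta\|w\|^2\Big\}=\sum_{k\le K}r_k^*(I-H_k)r_k.\tag{4}$$

Since $\operatorname{tr}H_k=\operatorname{tr}(I-R_k^{-1}R_{k-1})\le\ln\det R_k-\ln\det R_{k-1}$, we also have

$$\sum_{k\le K}\operatorname{tr}H_k\le\ln\det(R_K/\delta).\tag{5}$$

The following theorem is proved in Appendix A.

**Theorem 1:** For every $\epsilon>0$ there is a constant $C$ such that, whenever $C\le\Lambda\le\min(p,h)/C$,

$$\mathcal R_n\le A^2ph\Big\{\Big(\frac4{\pi^2}+\epsilon\Big)\Lambda+2B^2\Big\}.$$

In this range, the shift structure of the regressors removes almost 60% of the leading term of the regression bound.

### A. Outline of Proof of Theorem 1

A delay is costly because the adversary can push the least squares estimate in one direction for $h$ steps before the predictor sees the result. In regression, the whole energy of these $h$ labels can act on one parameter.

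In prediction, $w$ is a filter. We split the spectrum into $M$ narrow bands and give the competitor a separate filter in each. This costs little, because a band contains only about $p/M$ effective parameters. The parameters of a band respond only to the label energy in that band. At a typical frequency $\omega$, a real sequence bounded by $1$ has long-run correlation at most $2/\pi$ with $e^{\mathrm i\omega t}$, the value attained by a square wave. Its power in a narrow band around $\omega$ is therefore at most about $4/\pi^2$.

Band splitting needs a short look-ahead, which the predictor does not have. We remove this difficulty in the dual problem, by separating out the part of the prediction error that the look-ahead would reveal. That part has short memory and contributes little regret.

## III. Lower Bound

We next show that the constant in Theorem 1 cannot be lowered.

**Theorem 2:** For every $\epsilon>0$ there is a constant $C$ such that the following hold for $p\ge C$ and $h\ge Cp$.

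(a) If $\Lambda\ge C\ln\ln p$, then $\mathcal R_n\ge(4/\pi^2-\epsilon)A^2ph\Lambda$.

(b) For every predictor with lead $h$ that runs indefinitely, there is one infinite sequence bounded by $A$ on which its regret is at least $(4/\pi^2-\epsilon)A^2ph\ln n$ for all large $n$.

The outline above suggests using square waves with random signs, one frequency at a time. But these labels return as regressors, and their harmonics then teach the predictor about other frequencies. We therefore allot very unequal times to the frequencies, so that the harmonics of almost every frequency fall where much more is already known.

### A. Proof of Theorem 2

It suffices to take $\epsilon=1/J$ for a large integer $J$ and obtain the constant $4/\pi^2-O(\epsilon)$. Let $q$ be the largest prime not exceeding $p$. For large $p$, $q\ge(1-\epsilon)p$. Our competitor uses only the first $q$ taps, so in this proof $u_t\in\mathbb R^q$.

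Identify $G=\{1,\dots,(q-1)/2\}$ with the group of nonzero residues modulo $q$ up to sign. Products and quotients of frequency indices are taken in this group. Put $\theta_k=2\pi k/q$.

**Lemma 1:** There is an $\bar a$, depending only on $J$, with the following property. For every large prime $q$ there are integers $a_k\in[J,\bar a]$, $k\in G$, such that at least a fraction $1-\epsilon$ of the indices $k$ satisfy

$$a_{k/j}\le\epsilon a_k,\qquad j=2,\dots,J.$$

*Proof:* See Appendix B.

Call these indices *good*. Put $\eta=\epsilon/\bar a$, and take $C$ large enough that $q/h\le\eta$. Let

$$S(\theta)=\sum_{j=1}^J2c_j\cos j\theta$$

be $1-\eta$ times the Fejér mean of order $J$ of $\operatorname{sgn}(\cos\theta)$. Then $|S|\le1-\eta$, $\sum_jc_j^2\le1/2$, and $c_1=2/\pi-O(\epsilon)$.

Divide time into blocks of length $h$. A *cycle* consists of a run of $a_k$ consecutive blocks with index $k$, for each $k\in G$ in turn. Cycles are repeated. If block $b$ has index $k$, its pattern is $\pi_b=(S(\theta_ki))_{i=1}^h$.

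Let $U_b$ be the matrix whose rows are the $u_t^T$ of block $b$. It is determined by earlier blocks. With independent uniform signs $s_b$, generate the samples of block $b$ as

$$y_b=U_bw_{b-1}+s_b\pi_b,\tag{6}$$

where $w_b$, $R_b$, and $H_b$ are those of Section II, with $V_b=U_b$ and $\delta=hq\ln^8q$.

For a filter $v$, let $\|v\|_*=\max_\omega|\sum_jv_je^{\mathrm ij\omega}|$, so that $\|v\|\le\|v\|_*$. We *abort* after block $b$ if $\|w_b\|_*$ exceeds a threshold $\rho$.

**Lemma 2:** For large $q$, the threshold can be chosen independently of $n$ so that all generated samples lie in $[-1,1]$, every $w_b$ (including the last) satisfies $\|w_b\|_*\le1$, and the probability of ever aborting is at most $\epsilon$.

*Proof:* See Appendix C.

**Lemma 3:** On every realization that completes cycle $r$,

$$\sum_{b\text{ in cycle }r}\pi_b^TH_b\pi_b\ge\Big(\frac4{\pi^2}-O(\epsilon)\Big)\frac{hq}r-\frac\delta{r^2}.$$

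*Proof:* See Appendix D.

For part (a), run the construction until it aborts or completes the last full cycle that fits in $n$ samples. Call the final block $\tau$, and set all later samples to zero.

The predictions in block $b$ and the event $\{b\le\tau\}$ are determined by earlier blocks. By (6), every sequential predictor has expected loss at least $E\sum_{b\le\tau}\|\pi_b\|^2$.

The residual in block $b$ is exactly $s_b\pi_b$. By (4), the admissible competitor $w_\tau$ loses at most $\sum_{b\le\tau}\pi_b^T(I-H_b)\pi_b$ through block $\tau$. Its later predictions involve at most $2h$ nonzero samples, so Parseval's identity bounds its later loss by $2h$. Therefore

$$\mathcal R_n\ge E\sum_{b\le\tau}\pi_b^TH_b\pi_b-2h.\tag{7}$$

Every term of the sum is nonnegative. With probability at least $1-\epsilon$, at least $e^\Lambda/\bar a$ cycles are completed. Summing Lemma 3 over $r\ge\ln^8q$ gives

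$$\mathcal R_n\ge\Big(\frac4{\pi^2}-O(\epsilon)\Big)hq\,\big(\Lambda-\ln\bar a-8\ln\ln q-1\big)-2hq-2h.$$

This proves (a) when $C$ is large.

For part (b), impose no time limit. Let $g_b$ be the vector of predictions in block $b$, minus $U_bw_{b-1}$. The loss in that block is $\|\pi_b\|^2-(2s_b\pi_b^Tg_b-\|g_b\|^2)$. Since $\|\pi_b\|^2\le h$, the process

$$\exp\Big\{\frac1{2h}\sum_{b\le K}\big(2s_b\pi_b^Tg_b-\|g_b\|^2\big)\Big\},$$

stopped if the construction aborts, is a nonnegative supermartingale. It is therefore almost surely bounded. Hence some realization never aborts and has loss at least $\sum_{b\le K}\|\pi_b\|^2-O(1)$ for all $K$. Compare it with $w_K$, where $K$ is the last complete block. An incomplete block costs this competitor a bounded amount, so (4) and Lemma 3 give (b). ∎

### B. Comparison With Regression

The next result combines the interleaving of [6] with the regression bounds of [2]. We prove it in Appendix E because (2) requires it for growing $p$ and $h$.

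**Theorem 3:** For every $\epsilon>0$ there is a constant $C$ such that, for $p\ge C$, $\Lambda\ge C\ln\ln p$, and all $h\ge1$,

$$(1-\epsilon)A^2ph\Lambda\le\mathcal R_n^{\rm reg}\le A^2ph\{\ln(2+e^\Lambda)+B^2\}.$$

Theorems 1–3 together give (2).

## IV. Gaussian Sources

The sequences of Section III move their power from one frequency to another. We now show that stationary Gaussian sources are much easier. Let

$$x[t]=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$$

be the Wold representation of a zero-mean, purely nondeterministic, stationary Gaussian process, with unit-variance innovations and $\psi_0>0$. Its minimum $h$-step mean-squared error is $\sigma_h^2=\sum_{j<h}\psi_j^2$. Predictors see only the samples with $t\ge1$ and replace earlier ones by zero.

Let $D_j$ be the smallest mean-squared error of a linear predictor with lead $h$ and $j$ taps, so that $D_j\downarrow\sigma_h^2$. The *delayed least squares predictor* is $\hat x[t]=w_{t-h}^Tu_t$, where $w_t$ is given by (3) with $V_t=u_t^T$, $y_t=x[t]$, and $\delta=1$.

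**Theorem 4:** Fix $p$ and $h$, and measure regret against the best $w\in\mathbb R^p$ in hindsight.

(a) If $D_p=\sigma_h^2$, the regret of the delayed least squares predictor is almost surely $(T+o(1))\ln n$, where

$$T\le(p+2h-2)\sigma_h^2 .$$

If the process is an autoregression of order at most $p$, then

$$T=\sum_{j=0}^{h-1}(p+2j)\psi_j^2.\tag{8}$$

(b) There is a predictor with lead $h$, depending only on $p$ and $h$, whose regret on every process of the above form is almost surely at most $(p+2h-2+o(1))\sigma_h^2\ln n$.

The $o(1)$ terms may depend on the process. For $h\gg p\gg1$, Theorems 2(b) and 4(b) show that the coefficient of $\ln n$ for sequences bounded by $A$ exceeds that for these sources, at variance $A^2$, by a factor at least of order $p$.

### A. Proof of Theorem 4

The process is ergodic, and $\Gamma=E\,u_tu_t^T$ is positive definite. Thus, almost surely, $R_t/t\to\Gamma$ and $w_t$ converges to the Wiener solution $w^\circ$. The initial zeros affect only finitely many $u_t$. Put $e_t=x[t]-u_t^Tw^\circ$.

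By (3), the error of the delayed predictor is $r_t+g_t$, where

$$g_t=\sum_{k=1}^{h-1}u_t^TR_{t-k}^{-1}u_{t-k}r_{t-k}.$$

The unpenalized least squares solution also converges, so the penalty changes the minimum in (4) by $O(1)$. The regret is therefore

$$\sum_{t\le n}\big(r_t^2u_t^TR_t^{-1}u_t+2r_tg_t+g_t^2\big)+O(1).$$

The summand equals $(Y_t+o(1)Z_t)/t$, where

$$Y_t=e_t^2u_t^T\Gamma^{-1}u_t+2\sum_{k=1}^{h-1}e_te_{t-k}u_t^T\Gamma^{-1}u_{t-k}$$

and $Z_t=(1+\sum_{j=0}^{2h+p}x[t-j]^2)^3$. The ergodic theorem and summation by parts give regret $(T+o(1))\ln n$, with $T=EY_t$.

Suppose $D_p=\sigma_h^2$. Then $e_t=\sum_{j<h}\psi_j\varepsilon_{t-j}$, which is independent of $u_{t-k}$ for $k\ge0$. The Gaussian fourth-moment formula gives

$$T=\sum_{|k|<h}E[e_te_{t-k}]\;E[u_t^T\Gamma^{-1}u_{t-k}].$$

Let $\psi(z)=\sum_j\psi_jz^j$ and $\chi(z)=\sum_{j<h}\psi_jz^j$. Let $\mathcal P_N$ be the polynomials of degree less than $N$, and let $\int$ denote the mean over the unit circle. Up to a delay, the transfer functions from the innovations to the coordinates of $\Gamma^{-1/2}u_t$ form an orthonormal basis $\phi_1,\dots,\phi_p$ of $\psi\mathcal P_p$. Parseval's identity gives

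$$T=\int|\chi|^2\sum_{i=1}^p|\phi_i|^2.\tag{9}$$

**Lemma 4:** If $D_p=\sigma_h^2$, the integral (9) is at most $(p+2h-2)\sigma_h^2$. For an autoregression of order at most $p$, it equals (8).

*Proof:* See Appendix F.

This proves (a). For (b), let $L_j(n)$ be the accumulated loss of the delayed least squares predictor with $j$ taps. Almost surely, $L_j(n)/n\to D_j$ for each $j$. During $2^k<t\le2^{k+1}$, use the smallest order $j>p$ satisfying

$$L_j(2^k-h)+j+2^k/j<L_p(2^k-h),\tag{10}$$

and use order $p$ if there is none.

If $D_p>\sigma_h^2$, some $j_0$ has $D_{j_0}+1/j_0<D_p$. For all large $k$, the selected order $j$ then satisfies $j\le j_0$ and $D_j<D_p$. The best $p$-tap predictor loses $(D_p+o(1))n$, so the regret tends to $-\infty$.

If $D_p=\sigma_h^2$, let $f_t$ be the order-$j$ prediction minus the conditional mean of $x[t]$ given the whole past up to $t-h$. Then

$$\sum_{t\le n}e_t^2-L_j(n)=\sum_{t\le n}(2e_tf_t-f_t^2).$$

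Along each residue class modulo $h$, $\exp\{\sum(2e_tf_t-f_t^2)/(2\sigma_h^2)\}$ is a nonnegative martingale. The displayed sum therefore ever exceeds $y$ with probability at most $h\exp(-y/(2h\sigma_h^2))$. By the Borel–Cantelli lemma, almost surely,

$$L_j(n)\ge\sum_{t\le n}e_t^2-j/2-O(1)\quad\text{uniformly in }j\text{ and }n.$$

Part (a) gives $L_p(n)\le\sum_{t\le n}e_t^2+O(\ln n)$. Since $j/2+2^k/j\ge2^{k/2}$, no order satisfies (10) once $k$ is large. The predictor then agrees with that of part (a). ∎

## Appendix

### A. Proof of Theorem 1

We need one consequence of (4).

**Lemma 5:** Let $(\mathcal G_k)$ be a filtration on a finite probability space. Suppose $V_k$ and $\beta_k$ are $\mathcal G_{k-1}$-measurable, $\zeta_k$ is $\mathcal G_k$-measurable, $E[\zeta_k|\mathcal G_{k-1}]=0$, and $E[\|\zeta_k\|^2|\mathcal G_{k-1}]\le s$. Then, for $\lambda,\delta>0$,

$$E\sup_w\Big\{\sum_{k\le K}\big[2\operatorname{Re}\zeta_k^*(V_kw-\beta_k)-\lambda\|V_kw-\beta_k\|^2\big]-\lambda\delta\|w\|^2\Big\}\le\frac s\lambda E\ln\det\frac{R_K}\delta .$$

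*Proof:* Replacing $\zeta_k$ by $\zeta_k/\lambda$ reduces the claim to $\lambda=1$. With $y_k=\beta_k+\zeta_k$, the supremum equals $\sum_k[\|\zeta_k\|^2-r_k^*(I-H_k)r_k]$ by (4). Both $r_k-\zeta_k$ and $H_k$ are $\mathcal G_{k-1}$-measurable, and $I-H_k\succeq0$. The expectation is thus at most $\sum_kE\,\zeta_k^*H_k\zeta_k\le s\sum_kE\operatorname{tr}H_k$. Now apply (5). ∎

*1) Duality.* It suffices to bound the expected regret of the conditional mean under every finitely supported distribution on $[-1,1]^n$. Indeed, the predictors with values in $[-1,1]$ form a convex set that is compact in the product topology. The regret on any one sequence is convex and continuous on this set. The minimax theorem then gives a predictor meeting the bound on any given finite set of sequences, and compactness gives one meeting it on all sequences.

Fix such a distribution. Put $x[t]=0$ for $t>n$, let $\mathcal F_t$ be generated by the samples up to time $t$, and define

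$$\mu_t=E[x[t]\,|\,\mathcal F_{t-h}],\qquad\xi_t=x[t]-\mu_t,\qquad\Delta_t=w^Tu_t-\mu_t.$$

The regret of the conditional mean against $w$ is $\sum_{t\le n}(2\xi_t\Delta_t-\Delta_t^2)$.

*2) The filter bank.* Fix $0<\epsilon<1/2$, and let

$$\kappa_\ell(\omega)=\max_{y\in[-1,1]^\ell}\Big|\frac1\ell\sum_{j=0}^{\ell-1}y_je^{\mathrm ij\omega}\Big|^2=\max_\varphi\Big(\frac1\ell\sum_{j=0}^{\ell-1}|\cos(j\omega+\varphi)|\Big)^2 .$$

This function is continuous and at most $1$. When $\omega/2\pi$ is irrational, equidistribution holds uniformly in $\varphi$, so $\kappa_\ell(\omega)\to4/\pi^2$ as $\ell\to\infty$. By dominated convergence, we can fix $\ell$ and then $M\ge2\pi\ell/\epsilon$ so that the points $\omega_\nu=2\pi\nu/M$ satisfy

$$\frac1M\sum_{\nu=1}^M\kappa_\ell(\omega_\nu)\le\frac4{\pi^2}+\epsilon.\tag{11}$$

Convolve the indicator of the arc $|\omega-\omega_\nu|\le\pi/M$ with the probability density proportional to $\cos^{2d}(\omega/2)$. The result is a nonnegative trigonometric polynomial of degree at most $d$. By the Fejér–Riesz theorem it equals $|\hat\gamma_\nu(\omega)|^2$, where $\hat\gamma_\nu$ is the frequency response of a complex filter $\gamma_\nu$ with taps $0,\dots,d$. By construction,

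$$\sum_\nu|\hat\gamma_\nu|^2=1.\tag{12}$$

Let $I_\nu$ be the wider arc $|\omega-\omega_\nu|\le(1+\epsilon)\pi/M$. The mean of $\cos^{2d}(\omega/2)$ is at least $1/(2d+1)$. Hence, outside $I_\nu$,

$$|\hat\gamma_\nu|^2\le(2d+1)\cos^{2d}\Big(\frac{\epsilon\pi}{2M}\Big)\le e^{-2\Lambda}\tag{13}$$

if $\Lambda\ge1$ and $d=\lceil C_1\Lambda\rceil$, for a suitable $C_1$ depending only on $\epsilon$. Put $L=\lceil d/\epsilon^2\rceil$. When $C$ is large, the hypothesis of the theorem gives

$$\ell\le d\le\epsilon p,\qquad M\le\epsilon p,\qquad L\le\epsilon^2h,\qquad\ln(5M^2)\le\epsilon\Lambda.$$

The filter $f_j=e^{\mathrm ij\omega_\nu}/\ell$, $0\le j<\ell$, has $|\hat f|^2\ge1-\epsilon$ on $I_\nu$. Thus $|\hat\gamma_\nu|^2\le|\hat f|^2+\epsilon$ everywhere. For any real sequence $y$ bounded by $1$ and supported on $L$ consecutive times, it follows that

$$\|\gamma_\nu*y\|^2\le(L+\ell)\kappa_\ell(\omega_\nu)+\epsilon L\le(\kappa_\ell(\omega_\nu)+2\epsilon)L.\tag{14}$$

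*3) Removing the look-ahead.* Let $N$ be a multiple of $L$ in $[n+d,n+2L]$. Divide $1,\dots,N$ into segments $S_j=((j-1)L,jL]$. For $t\in S_j$, write $\xi_t=\xi_t'+\xi_t''$, where

$$\xi_t''=x[t]-E[x[t]\,|\,\mathcal F_{(j+1)L-h}].$$

Both parts vanish outside $1,\dots,n$. Put $Q=\sum_{t\le N}\Delta_t^2+ph\|w\|^2$. For $\|w\|\le B$ and $t>n$ we have $\Delta_t^2\le pB^2$, so $Q\le\sum_{t\le n}\Delta_t^2+2phB^2$. The expected regret is therefore at most $2phB^2+E'+E''$, where

$$E'=E\sup_w\{2\langle\xi',\Delta\rangle-\epsilon Q\},\qquad E''=E\sup_w\{2\langle\xi'',\Delta\rangle-(1-\epsilon)Q\}.$$

The variable $\xi_t'$ is $\mathcal F_{t-h+2L}$-measurable. Given $\mathcal F_{t-h}$, it has mean zero and variance at most $1$. Split the times into $2L$ residue classes and apply Lemma 5 to each, with $\delta=ph/(2L)$. A class has $N/(2L)+1\le n/L$ times or fewer, and $\|u_t\|^2\le p$. Its log determinant is thus at most $p\ln(1+2e^\Lambda)\le2p\Lambda$. Hence

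$$E'\le4Lp\Lambda/\epsilon\le4\epsilon ph\Lambda.\tag{15}$$

*4) Splitting into bands.* By (12), Parseval's identity, and causality of the filters,

$$\langle\xi'',\Delta\rangle=\sum_\nu\sum_{t\le N}\overline{(\gamma_\nu*\xi'')_t}\,(\gamma_\nu*\Delta)_t,\qquad\sum_\nu\sum_{t\le N}|(\gamma_\nu*\Delta)_t|^2\le\sum_{t\le N}\Delta_t^2.$$

Group the segments by their index modulo $m=\lceil h/L\rceil$. We bound $E''$ by taking a separate supremum for each of the $mM$ pairs of a band and a group. Each pair receives the penalty $\delta=ph/(mM)$.

Fix a pair. For a segment $S_j$ of the group, let $\zeta_j$, $V_j$, and $\beta_j$ have rows $(\gamma_\nu*\xi'')_t$, $(\gamma_\nu*u)_t^T$, and $(\gamma_\nu*\mu)_t$, for $t\in S_j$. Then $V_j$ and $\beta_j$ are $\mathcal F_{jL-h}$-measurable. The vector $\zeta_j$ involves $\xi''$ only on $S_j$ and on the last $d$ times of $S_{j-1}$, so its conditional mean given $\mathcal F_{jL-h}$ is zero. It is measurable with respect to $\mathcal F_{jL}\subseteq\mathcal F_{(j+m)L-h}$. Lemma 5 therefore applies along the group.

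To find $s$, note that $\gamma_\nu*(1_{S_j}\xi'')$ equals $\gamma_\nu*(1_{S_j}x)$ minus its conditional mean given $\mathcal F_{(j+1)L-h}$. Its conditional second moment is thus bounded by the right side of (14). The $d$ times from $S_{j-1}$ contribute a vector of norm at most $2\sqrt d\le2\epsilon\sqrt L$. We may therefore take

$$s=(\kappa_\ell(\omega_\nu)+O(\epsilon))L.\tag{16}$$

*5) The dimension of a band.* By the shift structure, $(\gamma_\nu*u)_t=F\tilde u_t$, where $\tilde u_t$ lists $p+d$ consecutive samples. The matrix $F$ consists of $p$ rows of a circulant whose eigenvalues are the values of $\hat\gamma_\nu$ at $p+d$ equally spaced frequencies. At most

$$r=(1+\epsilon)(p+d)/M+1$$

of these frequencies lie in $I_\nu$. So $\|F\|\le1$, and by (13) there is an orthogonal projection $\Pi$ of rank at most $r$ with $\|(I-\Pi)F\|^2\le e^{-2\Lambda}$.

A group contains at most $N/m+L\le4n/m$ times. The matrix $W=\delta^{-1}\sum_tF\tilde u_t\tilde u_t^TF^*$, summed over the group, therefore satisfies

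$$\operatorname{tr}W\le4M(p+d)e^\Lambda,\qquad\operatorname{tr}((I-\Pi)W)\le4M(p+d)e^{-\Lambda}.$$

The determinant in Lemma 5 is $\det(I+W)$. It is at most the product of the determinants of the two diagonal blocks defined by $\Pi$. Concavity of the logarithm gives

$$\ln\det(I+W)\le r\ln(1+4M^2e^\Lambda)+8Mpe^{-\Lambda}\le(1+O(\epsilon))\frac{p\Lambda}M.\tag{17}$$

Sum Lemma 5 over all pairs, using (11), (16), (17), and $mL\le(1+\epsilon)h$. This gives $E''\le(4/\pi^2+O(\epsilon))ph\Lambda$. Adding (15) and rescaling $\epsilon$ proves the theorem. ∎

### B. Proof of Lemma 1

Let $D=2J^3$. Let $F$ be the set of positive integers whose prime factors are at most $J$ and have exponents less than $D$. For $2\le j\le J$, we have $|F\triangle jF|\le(2J/D)|F|$. If $q>2J\max F$, the integers in $F\cup jF$ represent distinct elements of $G$.

Order $G$ uniformly at random. For $k\in G$, let $m(k)$ be the integer $m\in F$ for which $k/m$ comes first. Now consider the first element of $\{k/m:m\in F\cup jF\}$. Its integer $m$ is uniform on $F\cup jF$, so it lies in $F\cap jF$ with probability at least $1-2J/D$. In that case $m(k)=j\,m(k/j)$ as integers, and hence $m(k)\ge m(k/j)+1$.

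This holds for all $j=2,\dots,J$ with probability at least $1-2J^2/D=1-\epsilon$. For some ordering, it therefore holds for at least a fraction $1-\epsilon$ of the indices $k$. Take $a_k=J^{m(k)}$ and $\bar a=J^{\max F}$. ∎

### C. Proof of Lemma 2

For a sequence $y$, define

$$N_t(y)=\max\Big\{\Big|\sum_{j=0}^{q-1}v_jy_{t-j}\Big|:\ v\in\mathbb R^q,\ \|v\|_*\le1\Big\}\ge|y_t|.$$

Restricting a filter to an interval of at most $q$ taps multiplies $\|\cdot\|_*$ by at most $\lambda=C_0\ln q$, with $C_0$ absolute. This follows from the usual bound on the $L^1$ norm of the Dirichlet kernel.

Write $x=\mu+\xi$ according to the two terms of (6). A window of $q$ times meets at most two blocks, and we split $v$ accordingly. On each block, $\xi$ is a sum of sinusoids of total amplitude at most $2J$. Thus $N_t(\xi)\le4J\lambda$.

On each block, $\mu$ is the output of one filter of norm at most $\rho$, applied to $x$ with delay $h$. Its convolution with a piece of $v$ has norm at most $\lambda\rho$ and fewer than $2q$ taps. Splitting this convolution into two filters of $q$ taps gives

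$$N_t(\mu)\le4\lambda^2\rho\max_{s<t}N_s(x).$$

Choose $\rho=\eta/(4\lambda^2(4J\lambda+1))$. Induction on $t$ gives $N_t(\mu)\le\eta$ and $N_t(x)\le4J\lambda+1$. In particular,

$$|\mu_t|\le\eta,\qquad|x[t]|\le1.\tag{18}$$

Next, let $f\in\mathbb C^q$ have $\|f\|^2\le q$. By (3) and the Cauchy–Schwarz inequality,

$$|f^*(w_b-w_{b-1})|^2\le h\,f^*R_b^{-1}(R_b-R_{b-1})R_b^{-1}f\le h\,f^*(R_{b-1}^{-1}-R_b^{-1})f.$$

These terms sum to at most $hq/\delta=\ln^{-8}q$. Hence even the last estimate satisfies $\|w_b\|_*\le\rho+\ln^{-4}q\le1$.

For real $f$, each increment of $f^Tw_b$ is $s_b$ times a quantity determined by earlier blocks. The Azuma–Hoeffding maximal inequality gives

$$P\Big(\sup_b|f^Tw_b|>y\Big)\le2\exp\big(-\tfrac12y^2\ln^8q\big).\tag{19}$$

By Bernstein's inequality for trigonometric polynomials, $\|w_b\|_*$ is at most twice the maximum over $7q$ equally spaced frequencies. Apply (19) with $y=\rho/3$ to the cosine and sine vectors at these frequencies. The probability of aborting is at most $28q\exp(-\rho^2\ln^8q/18)$. For fixed $J$, $\rho$ is of order $\ln^{-3}q$, so this probability tends to zero. ∎

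### D. Proof of Lemma 3

Let $R$ be the matrix $R_b$ at the end of cycle $r$. For every block $b$ of that cycle and every vector $z_b$,

$$\pi_b^TH_b\pi_b\ge\pi_b^TU_bR^{-1}U_b^T\pi_b\ge2\pi_b^TU_bz_b-z_b^TRz_b.\tag{20}$$

Let $f_l=(\cos\theta_lj)_{j=0}^{q-1}$ for $l\in G$. These vectors are orthogonal, with $\|f_l\|^2=q/2$.

Suppose block $b-1$ has index $k$, and let $t$ be the $i$th time of block $b$, with $i\ge q$. By (18), each coordinate of $u_t$ is within $\eta$ of that of $s_{b-1}\bar u$, where $\bar u=(S(\theta_k(i-j)))_{j=0}^{q-1}$. Since $q>2J$,

$$f_l^T\bar u=\begin{cases}qc_j\cos(j\theta_ki),&l=jk\text{ with }1\le j\le J,\\0,&\text{otherwise.}\end{cases}\tag{21}$$

If block $b$ has a good index $k$ and is not first in its run, take $z_b=2s_{b-1}f_k/(rqa_k)$. Otherwise take $z_b=0$. Let $g$ be the number of good indices, so that $2g=(1-O(\epsilon))q$.

*The linear term.* The mean of $S(\theta_ki)\cos\theta_ki$ over $q$ consecutive values of $i$ is $c_1$. The rows with $i<q$ and those in an incomplete period number at most $2q$. Thus, when $z_b\ne0$, (21) gives

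$$\pi_b^TU_bz_b=\frac{2h}{ra_k}\big(c_1^2+O(\eta)\big).$$

Each good $k$ has $a_k-1\ge(1-\epsilon)a_k$ such blocks. Hence

$$2\sum_b\pi_b^TU_bz_b\ge\frac{4hg}r\big(c_1^2-O(\epsilon)\big).\tag{22}$$

*The quadratic term.* We have $\sum_bz_bz_b^T\preceq4Z/(rq)^2$, where

$$Z=\sum_{l\text{ good}}\frac{f_lf_l^T}{a_l},\qquad\|Z\|\le\frac q2,\qquad\operatorname{tr}Z\le\frac{q^2}4.$$

Every row satisfies $u_t^TZu_t\le q^2/2$. For $i\ge q$, replacing $u_t$ by $s_{b-1}\bar u$ changes this form by at most $\eta q^2$. By (21), the sum of $u_t^TZu_t$ over a block that follows one of index $k$ is at most

$$hq^2\Big(\frac12\sum_{j:\ jk\text{ good}}\frac{c_j^2}{a_{jk}}+O(\eta)\Big).$$

The first $r$ cycles contain at most $ra_k$ such blocks, and $U_1=0$. Summing over $k$ and substituting $l=jk$ gives

$$\sum_tu_t^TZu_t\le rhq^2\Big(\frac12\sum_{l\text{ good}}\sum_{j=1}^Jc_j^2\frac{a_{l/j}}{a_l}+O(\eta\bar aq)\Big)\le\frac{rhq^2g}2\big(c_1^2+O(\epsilon)\big).$$

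The last step uses Lemma 1 for the harmonics $j\ge2$. Including the term $\delta I$ of $R$, we obtain

$$\sum_bz_b^TRz_b\le\frac{2hg}r\big(c_1^2+O(\epsilon)\big)+\frac\delta{r^2}.\tag{23}$$

Substitute (22) and (23) in (20), and use $c_1=2/\pi-O(\epsilon)$. ∎

### E. Proof of Theorem 3

Over $K$ undelayed rounds, the algorithm of [2], [3] has regret at most $\delta\|w\|^2+p\ln(1+K/\delta)$ when the labels and all regressor coordinates are bounded by $1$. Run one copy on each residue class modulo $h$, with $\delta=p$ and $K\le n/h+1$. This gives the upper bound.

For the lower bound, take a Hadamard matrix of order $q\in[(1-\epsilon)p,p]$. For large $p$, a Kronecker product of matrices of orders $2$ and $12$ will do. In each block, let all $h$ regressors equal one row $f$ of this matrix, padded with zeros, and cycle through the $q$ rows. Generate labels by (6), with every entry of $\pi_b$ equal to $1-\epsilon$ and $\delta=hq\ln^8q$. Abort if $|f^Tw_b|>\epsilon$ for some row. After aborting, or after the last full cycle, set all data to zero.

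The labels lie in $[-1,1]$. The increment bound of Appendix C and (19) hold unchanged. So, for large $q$, the probability of aborting is at most $\epsilon$, and

$$\|w_b\|^2=q^{-1}\sum_f(f^Tw_b)^2\le(\epsilon+\ln^{-4}q)^2\le1,$$

where we may assume $\epsilon\le1/2$. Each of the $q$ blocks in cycle $r$ has

$$\pi_b^TH_b\pi_b=\frac{(1-\epsilon)^2h^2q}{\delta+rhq}=\frac{(1-\epsilon)^2h}{r+\ln^8q}.$$

The argument leading to (7), summed over $r\le n/(hq)$, gives $\mathcal R_n^{\rm reg}\ge(1-O(\epsilon))ph\Lambda$. ∎

### F. Proof of Lemma 4

Let $a(z)=a(0)\prod_{i=1}^N(1-\bar\alpha_iz)$, with $|\alpha_i|<1$ and $\alpha_i=0$ allowed. The Takenaka–Malmquist functions

$$\frac{\sqrt{1-|\alpha_i|^2}}{1-\bar\alpha_iz}\prod_{j<i}\frac{z-\alpha_j}{1-\bar\alpha_jz},\qquad i=1,\dots,N,$$

form an orthonormal basis of $\mathcal P_N/a$. On the unit circle, their squared moduli sum to

$$N-2\operatorname{Re}(za'/a).\tag{24}$$

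Such a sum does not depend on the choice of orthonormal basis, and it can only decrease on passing to a subspace.

Let $e(z)=1-z^h\sum_{j=0}^{p-1}w_j^\circ z^j$ be the error filter. The assumption $D_p=\sigma_h^2$ means that $e\psi=\chi$. Write $\chi=bc$ and $e=ac$ with real polynomials, where $a$ and $b$ are coprime. Since $\psi=b/a$ has square-summable coefficients, $a$ has no zeros in the closed unit disk.

Put $d=h-1-\deg c$. Then $\deg b\le d$, $\deg a\le p+d$, and $\psi\mathcal P_p\subseteq\mathcal P_{p+d}/a$. By (9) and (24),

$$T\le\int|\chi|^2\big(p+d-2\operatorname{Re}(za'/a)\big).$$

Now $\chi\,za'/a=\psi\,ze'-b\,zc'$. The series $\psi\,ze'$ contains only powers $z^j$ with $j\ge h$, so it is orthogonal to $\chi$. Hence

$$T\le p\sigma_h^2+\int|\chi|^2\big(d+2\operatorname{Re}(zc'/c)\big).\tag{25}$$

Let $\tilde b(z)=z^db(1/z)$. On the circle, apart from finitely many points, $|\tilde b|=|b|$ and

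$$\operatorname{Re}(zb'/b)+\operatorname{Re}(z\tilde b'/\tilde b)=d.$$

Every nonzero $f\in\mathcal P_h$ satisfies

$$\int|f|^2\operatorname{Re}(zf'/f)=\sum_jj|f_j|^2\le(h-1)\int|f|^2.$$

Apply this to $f=bc$ and to $f=\tilde bc$, and add. The integral in (25) is then at most $2(h-1)\sigma_h^2$, which proves the bound.

For an autoregression of order at most $p$, $\psi=1/a$ with $\deg a\le p$. Formula (24) now gives the sum in (9) exactly, as $p+2\operatorname{Re}(z\psi'/\psi)$. The series $\chi\,z\psi'/\psi=e\,z\psi'$ agrees with $z\psi'$ in all powers below $z^h$. Therefore $T=p\sigma_h^2+2\sum_{j<h}j\psi_j^2$, which is (8). ∎
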